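# Learning a Linear Q-Function Is Computationally Hard (Even When There Is Nothing to Explore)

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the optimal Q-function is linear in known features and that the data cover every transition. A near-optimal policy can then be learned from polynomially many samples, but the known procedures search over exponentially many candidates. This paper shows that no polynomial-time procedure exists, unless learning parity with noise (LPN) in dimension $n$ can be solved in time $2^{O(\sqrt{n\log n})}$. The hardness holds at constant accuracy, for every fixed positive discount factor, and with online interaction. In the hard instances, every transition probability is within one percent of uniform. The paper then gives a Lagrangian algorithm that runs in time $\exp(O(\sqrt{H\log A\log d}))$ over a range of horizons $H$, with $A$ actions and $d$ features. If the best known LPN algorithm is optimal, this exponent is optimal up to a logarithmic factor. Finally, the problem becomes polynomial if the maximum is removed from the Bellman equation, or if transitions can be resampled.

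## 1. Introduction

In supervised learning, a linear target and representative data are enough: least squares finds the target in polynomial time. The corresponding statement for decision making would be that a linear *optimal Q-function* and representative data are enough to find a good policy in polynomial time. The standard guarantees for efficient algorithms need more, typically that the function class is closed under the Bellman operator.

The Lagrangian method is a natural attempt to remove this extra assumption. It replaces repeated Bellman updates with a single saddle-point problem. Huang (2022) proved that the nonlinear Lagrangian of the Bellman optimality equation has strong duality, and proposed it as a general foundation for Q-function learning.

The statistical side of the question has a positive answer. Xie and Jiang (2021) showed that realizability of $Q^*$ suffices for polynomial sample complexity when the data distribution dominates every transition distribution. Their algorithm compares all pairs of candidate functions, which takes exponential time for a linear class. Whether the same guarantee can be obtained efficiently was left open.

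Our main contribution is a negative answer under a standard cryptographic assumption (Section 3). We construct tasks in which $Q^*$ is exactly linear and every action leads to an almost uniform next state. A polynomial-time learner for these tasks would solve LPN in time $2^{O(\sqrt{n\log n})}$, whereas the best known bound is $2^{O(n/\log n)}$. The learner may interact with the environment and may output any efficiently computable policy. Earlier hardness results for linear value functions hide the reward in a part of the state space that is hard to reach. Here all policies visit essentially the same states. The result holds for every fixed discount factor $\gamma>0$, while at $\gamma=0$ the problem is linear regression.

Secondly, we show that the lower bound is nearly tight (Section 4). A Lagrangian algorithm with polynomial multipliers matches it, up to a logarithmic factor in the exponent, if the best known LPN algorithm is optimal.

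Lastly, we locate the source of the difficulty (Section 5). The linear Bellman equation of a fixed policy can be solved efficiently from the same kind of data. The nonlinear equation can be solved efficiently if transitions can be resampled. Hardness needs the maximum and the restriction on resampling together.

## 2. Problem Formulation

A task has a finite state space $\mathcal S$, an action set $\mathcal A$ of size $A$, a horizon $H$, an initial distribution $\rho$, and a rational discount factor $\gamma\in(0,1]$. Taking action $a$ in state $s$ at step $h$ gives a random reward $R_h\in[0,1]$ with mean $r_h(s,a)$, and a next state drawn from $P_h(\cdot|s,a)$. The objective is $J(\pi)=\mathbf E_\pi\sum_h\gamma^{h-1}R_h$, with maximum $J^*$. A policy is **$\varepsilon$-optimal** if $J(\pi)\ge J^*-\varepsilon$. The Bellman operator is

$$
\mathcal B_hQ(s,a)=r_h(s,a)+\gamma\sum_{s'}P_h(s'|s,a)\max_{a'}Q(s',a'),
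$$

and $Q_h^*=\mathcal B_hQ^*_{h+1}$ with $Q^*_{H+1}=0$.

The learner can evaluate a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_1\le1$. The task is **realizable** if $Q^*_h=\phi\cdot\theta^*_h$ for some $\theta_h^*\in\Theta=[-1,1]^d$, for every $h$. Distributions $\mu_h$ on $\mathcal S\times\mathcal A$ have **coverage $C$** if, for all arguments,

$$
\rho(s')\le C\mu_1(s',a'),\qquad P_h(s'|s,a)\le C\mu_{h+1}(s',a'). \tag{1}
$$

This is the finite-horizon form of the condition of Xie and Jiang, often called pushforward concentrability. It implies $C\ge A$.

We consider three kinds of access.

- With **batch access**, the learner receives independent initial states and independent transitions $(s,a,R,s')$ with $(s,a)\sim\mu_h$, for each $h$.
- With **one-visit access**, it can also request fresh states from the state marginal of any $\mu_h$. At each state it receives, including next states, it may take one action of its choice and observe the outcome. This includes ordinary online interaction.
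- With **resampling access**, it can draw any number of independent outcomes at a pair $(s,a)\sim\mu_h$.

Our lower bound allows one-visit access. Our algorithms use only batch access unless stated otherwise. A learner *succeeds* if it meets its goal with probability at least $2/3$. Its running time includes its program length and the time its output policy takes to choose an action. Numbers in the data have polynomial bit length, and logarithms are to base 2.

Writing the multipliers as densities $w_h$ with respect to $\mu_h$, the finite-horizon counterpart of Huang's Lagrangian is

$$
\mathcal L(Q,w)=\mathbf E_\rho\max_aQ_1(s,a)+\sum_h\mathbf E_{\mu_h}\big[w_h\,(\mathcal B_hQ_{h+1}-Q_h)\big]. \tag{2}
$$

Its value $\min_Q\max_{w\ge0}\mathcal L$ is $J^*$. A learner must restrict the multipliers, because unrestricted multipliers would fit the noise in individual transitions. Statistically, halfspaces are enough. The following is a version of the result of Xie and Jiang, and Appendix A includes a short proof.

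**Proposition 1.** *For realizable tasks with coverage $C$, an $\varepsilon$-optimal policy can be learned from $\tilde O(C^2H^4d/\varepsilon^2)$ batch samples per step. It suffices to find a linear $Q$ whose empirical Bellman residual is nearly orthogonal to the indicator of every halfspace in $\phi$.*

The remaining question is computational. We compare it with the following problem.

**Definition.** In $\mathrm{LPN}_n$, an algorithm can request independent samples $(\alpha,\sigma)$, where $\alpha$ is uniform in $\mathbb F_2^n$ and $\sigma\in\{\pm1\}$. In the *planted* case, $\sigma=\omega(-1)^{\langle\alpha,k\rangle}$, where $k$ is a fixed uniformly random key and $\omega$ is an independent sign with mean $1/2$. In the *random* case, $\sigma$ is an independent fair sign. Let $T_{\rm LPN}(n)$ be the least time needed to distinguish the cases with advantage $1/3$.

The best known bound is $T_{\rm LPN}(n)\le2^{O(n/\log n)}$ (Blum, Kalai and Wasserman, 2003).

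## 3. A Cryptographic Lower Bound

We first build a reward that is cryptographically hidden and yet uniformly close to a linear function. We then use the transitions to correct the small difference exactly. The correction is encrypted in the next state under a new key, and the maximum in the Bellman operator decrypts it.

### 3.1. The construction

Fix $\gamma\in(0,1]$, $\delta\in(0,1/2]$ and positive integers $D,\ell$. Let $q$ be a power of 4 with

$$
q\ge\big(16D/(\gamma\delta)\big)^2. \tag{3}
$$

Let $\mathcal P_k$ be the set of polynomials over $\mathbb F_q$ of degree less than $k$. A **key** is a vector $K\in\mathcal P_D^\ell$. The states and actions are

$$
s=(X,y)\in\mathcal P_{2D}^\ell\times\{\pm1\},\qquad a\in\mathcal P_{3D}.
$$

An action is a guess for the polynomial $X\cdot K=\sum_jX_jK_j$. We score its error $e=a-X\cdot K$ by

$$
t(e)=\frac1q\,\big|\{z\in\mathbb F_q:e(z)=0\}\big|.
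$$

This is the acceptance probability of the random-point check in the Merlin–Arthur protocol for inner product of Aaronson and Wigderson (2009). Each check depends on the key only through the short vector $K(z)$, so $t$ is linear in a small number of features.

For $u\in\mathbb F_q^{3D}$, define the character $\chi_u(a)=(-1)^{\operatorname{Tr}(\sum_iu_ia_i)}$. Here $a_0,a_1,\dots$ are the coefficients of $a$, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Call $u$ **good** if the matrix $(u_{i+k})_{0\le i<D,\;D\le k<2D}$ is invertible. The hidden approximation to $t$ is

$$
\psi(e)=q^{-3D}\sum_{u\text{ good}}\chi_u(e).
$$

**Lemma 2.1.** *We have $t(0)=1$ and $t(e)\le3D/q$ for $e\ne0$. For all $e$,*

$$
-D/q\le\psi(e)\le1,\qquad |t(e)-\psi(e)|\le4D/q.
$$

Let $v$ be the unit vector with a one in position $D-1$. Define

$$
b_K(s)=y\,\chi_v(X\cdot K),\qquad o(s,a)=\mathbf 1[\chi_v(a)=y].
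$$

We call $b_K(s)$ the **hidden bit** of $s$, and call $a$ **open** at $s$ if $o(s,a)=1$. The correct guess is open exactly when the hidden bit is $+1$. Put

$$
f_K(s,a)=o(s,a)\,t(a-X\cdot K),\qquad g_K(s,a)=o(s,a)\,\psi(a-X\cdot K),
$$

and let $t_0=\max\{t(e):\chi_v(e)=-1\}$. By Lemma 2.1 and (3), $t_0\le1/2$. For $|m|\le1$, the distribution

$$
U_{K,m}(s)=\big(1+m\,b_K(s)\big)/|\mathcal S|
$$

makes $X$ uniform and makes the hidden bit an independent sign with mean $m$.

**Definition.** Let $H=2D\ell+1$ and $\beta_h=q^{-(h-1)/2}/8$. For keys $\mathbf K=(K_1,\dots,K_H)$, the task $M_{\mathbf K}$ has uniform $\rho$ and uniform $\mu_h$. Its rewards are Bernoulli with means

$$
r_h=\beta_h(2+g_{K_h})\quad(h<H),\qquad r_H=\beta_H(2+f_{K_H}). \tag{4}
$$

For $h<H$, the next state is drawn independently of the reward from

$$
P_h(\cdot|s,a)=U_{K_{h+1},\,m_h(s,a)},\qquad m_h=\frac{2\sqrt q\,(f_{K_h}-g_{K_h})}{\gamma(1-t_0)}. \tag{5}
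$$

The **null task** $M_0$ has the same $\rho$ and $\mu_h$, uniform transitions, and Bernoulli rewards with means $2\beta_h$.

**Lemma 2.2.** *Every transition probability of $M_{\mathbf K}$ lies between $(1-\delta)/|\mathcal S|$ and $(1+\delta)/|\mathcal S|$. There are constants $c_h$ such that*

$$
Q^*_h=c_h+\beta_hf_{K_h}.
$$

*The tasks $M_{\mathbf K}$ and $M_0$ are all realizable with one feature map of dimension $q^{\ell+2}+1$. Moreover, $J^*(M_{\mathbf K})\ge J^*(M_0)+1/16$.*

*Proof idea:* The maximum of $f_K(s',\cdot)$ is $1$ or $t_0$, according to the hidden bit of $s'$. Its expectation under (5) therefore supplies exactly the missing term $\beta_h(f_{K_h}-g_{K_h})$. That term is small, so the next step can operate at a much smaller scale. See Appendix B.2. ∎

The next lemma says that one visit to a state can be simulated without knowing the key. Let $n=D\ell\log q$, and identify LPN keys with $\mathcal P_D^\ell$.

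**Lemma 2.3.** *Given $m\in[-1/2,1/2]$ and two $\mathrm{LPN}_n$ samples, one can efficiently generate a state $s$, and then a sign $\sigma$ for one adaptively chosen action $a$, with the following laws.*

1. *In the planted case with key $K$, $s\sim U_{K,m}$ and $\mathbf E[\sigma|s,a]=g_K(s,a)/2$.*
2. *In the random case, $s$ is uniform and $\sigma$ is an independent fair sign.*

### 3.2. The hardness theorem

**Theorem 2.** *Under (3), the tasks above are realizable, have transitions within a factor $1\pm\delta$ of uniform, and have parameters*

$$
H=2D\ell+1,\qquad A=q^{3D},\qquad d=q^{\ell+2}+1,\qquad C=(1+\delta)A.
$$

*Suppose that a learner with one-visit access runs in time $T$ and succeeds in finding a $1/32$-optimal policy in each of them. Then*

$$
T_{\rm LPN}(D\ell\log q)\le T\cdot\operatorname{poly}(d,A).
$$

*The same holds for a learner that only estimates $J^*$ to within $1/40$.*

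*Proof idea:* Rewards at the last step occur with probability $O(2^{-n})$, so we may change them. After that, $K_H$ is used only in ways that Lemma 2.3 can simulate, and the last step can be replaced with noise. This also removes the dependence of the preceding transition on $K_{H-1}$. We can therefore repeat the argument backwards until we reach $M_0$. A good policy earns more in $M_{\mathbf K}$ than any policy earns in $M_0$, so it distinguishes two consecutive environments in this sequence. See Appendix B.4. ∎

**Corollary 3.** *Fix any $\gamma\in(0,1]$ and $\delta\in(0,1/2]$. Unless $T_{\rm LPN}(n)\le2^{O(\sqrt{n\log n})}$, no learner with one-visit access finds $1/32$-optimal policies for realizable tasks in time $\operatorname{poly}(d,A,H,C,\log|\mathcal S|)$. This holds even if $A\le d$, $H=O(\log^2d)$, the data are uniform, and all transitions are within a factor $1\pm\delta$ of uniform.*

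The conclusion also applies to the stationary discounted model of Xie and Jiang. Put the step number in the state, add an absorbing state, use a separate block of features for each step, and sample the $H+1$ blocks equally often. This multiplies $d$ and $C$ by at most $H+1$.

For the Lagrangian method, the last sentence of Theorem 2 says that even the saddle value of (2) is hard to approximate from data. No choice of multiplier class, regularizer or optimizer can avoid this.

## 4. A Nearly Optimal Lagrangian Algorithm

The halfspace multipliers of Proposition 1 prevent errors from being amplified across steps, but they lead to a nonconvex search. Linear multipliers give least squares, which is fast but can amplify errors by a power of $C$ at every step. Polynomial multipliers interpolate between the two.

Fix an odd integer $p$, and set

$$
\Gamma=10\,C^{1/p},\qquad \eta_h=\frac{\varepsilon}{2H\,\Gamma^{h}}.
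$$

Let $\hat{\mathbf E}$ denote the average over the $N$ transitions of the current step. Starting from $Q_{H+1}=0$, do the following for $h=H,\dots,1$.

1. Form the targets $Y=R+\gamma\max_aQ_{h+1}(s',a)$.
2. Let $\Sigma=\hat{\mathbf E}[\phi\phi^\top]$, with pseudoinverse $\Sigma^+$. Let $G$ be the set of samples with $\phi^\top\Sigma^+\phi\le C^2d$.
3. Let $\mathcal W\subseteq\mathbb R^N$ be spanned by the coordinates of $\phi$ and by the products of $\mathbf 1_G$ with the monomials of degree $p$ in $\phi$.
4. Set $Q_h=\phi\cdot\theta_h$, where

$$
\theta_h\in\arg\min_{\theta\in\Theta}\ \max_{w\in\mathcal W,\ \hat{\mathbf E}w^2\le1}\ \Big\{\hat{\mathbf E}\big[w\,(Y-\phi\cdot\theta)\big]-\eta_h\hat{\mathbf E}|w|\Big\}. \tag{6}
$$

The output is a $Q$-greedy policy.

**Theorem 4.** *For realizable tasks with coverage $C$, this algorithm succeeds in finding an $\varepsilon$-optimal policy with time and sample size*

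$$
\big((Cd)^p\,2^H\,C^{H/p}/\varepsilon\big)^{O(1)}.
$$

*For a suitable $p$, this is $\operatorname{poly}(C,d,1/\varepsilon)\cdot\exp\big(O(H+\sqrt{H\log C\,\log(Cd)})\big)$.*

*Proof idea:* The error $\Delta=Q_h-Q_h^*$ is unknown, but $\mathbf 1_G\Delta^p$ always lies in $\mathcal W$. Testing against it bounds the $(p+1)$-th moment of $\Delta$ on $G$. A change of measure then costs $C^{1/p}$ instead of a fixed power of $C$. See Appendix C.1. ∎

Together, the two theorems nearly determine the running time.

**Corollary 5.** *Assume $T_{\rm LPN}(n)=2^{\Omega(n/\log n)}$. Let $A\le d$ be sufficiently large, and let*

$$
100\,\frac{\log d}{\log A}\le H\le\frac{\log A\,\log d}{4(\log\log A)^2},\qquad\Lambda=\sqrt{H\log A\log d}.
$$

*Consider undiscounted realizable tasks with at most $H$ steps, $A$ actions and $d$ features, and with coverage $2A$. With batch or one-visit access, the optimal time $T$ for learning a $1/32$-optimal policy satisfies*

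$$
d^{-O(1)}\,2^{\Omega(\Lambda/\log\Lambda)}\le T\le2^{O(\Lambda)}.
$$

For example, when $A=d$ the time lies between $d^{\Omega(\sqrt H/\log\log d)-O(1)}$ and $d^{O(\sqrt H)}$. The sample complexity is polynomial throughout.

## 5. Easy Bellman Equations vs Hard Bellman Equations

The construction uses the maximum to decrypt the hidden bit, and the reduction uses each state only once. Both ingredients are necessary.

First consider a known, efficiently computable policy $\pi$. Its Q-function satisfies a linear Bellman equation.

**Proposition 6.** *Suppose that $Q_h^\pi=\phi\cdot\theta_h$ with $\theta_h\in\Theta$ for all $h$, and that (1) holds. With batch access, $J(\pi)$ can be estimated to within $\varepsilon$ in time $\operatorname{poly}(d,H,C,1/\varepsilon)$.*

*Proof idea:* Construct the multipliers forwards. At each step, a quadratic program finds bounded weights that match the feature mean produced by the previous step. The unknown Q-function then cancels from the Lagrangian. See Appendix D.1. ∎

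Next keep the maximum and allow resampling. The constraints $Q\ge\mathcal BQ$ of Huang's minimization form are convex, and they can now be estimated point by point. This is constraint sampling in the sense of de Farias and Van Roy (2004).

**Proposition 7.** *For realizable tasks with coverage $C$ and resampling access, an $\varepsilon$-optimal policy can be learned by solving one linear program of size $\operatorname{poly}(d,H,C,1/\varepsilon)$.*

See Appendix D.2. Under the assumption of Corollary 3, resampling therefore gives a superpolynomial saving in time on a problem whose sample complexity is polynomial without it.

Our results leave two questions open. The first is the case of a fixed number of actions, since $A$ grows in our construction. The second is the complexity for horizons above the range of Corollary 5, where the lower bound remains quasi-polynomial and the upper bound keeps growing.

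## 6. Related works

Lagrangian and minimax objectives have been used for policy evaluation (Nachum et al., 2019) and for learning $Q^*$ (Xie and Jiang, 2020; Huang, 2022). The difficulty of estimating Bellman residuals from single transitions goes back to Baird (1995). Proposition 6 is in the tradition of balancing weights (Wang, Qi and Wong, 2023). See van der Laan and Kallus (2026) for recent work on evaluation without Bellman completeness.

Chen and Jiang (2019) asked whether realizability and coverage suffice statistically. Foster et al. (2022) showed that covering the state distributions of all policies does not suffice. Liu, Snyder and Wei (2026) study partial coverage. Under the stronger condition (1), Xie and Jiang (2021) give a positive answer, and theirs is the work closest to ours.

For linear $Q^*$ without coverage, exponential query lower bounds are due to Weisz, Amortila and Szepesvári (2021) and Weisz, Szepesvári and György (2022). Wang, Foster and Kakade (2021) prove an exponential lower bound under feature coverage. We take from these works the idea of shrinking the values geometrically until the last rewards are invisible. By Proposition 1, that idea alone cannot give a lower bound under (1).

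Kane et al. (2022, 2023) proved computational hardness with linear $Q^*$ and $V^*$. Their results rest on worst-case assumptions and use a constant number of actions, which are advantages over ours. Their instances encode satisfiability as a search for rewarding states, and do not have polynomial coverage. Golowich, Moitra and Rohatgi (2024) used LPN to encrypt latent states and so separate reward-free exploration from regression. Our hidden bit follows that idea. Rohatgi and Foster (2025) study which oracles exploration requires, with and without resets. The new element here is an encrypted task with exactly linear $Q^*$ and no exploration problem.

On the positive side, efficient algorithms are known under linear Bellman completeness with a bounded representation (Fan, 2026). Mhammedi, Foster and Rakhlin (2024) obtain guarantees from realizability and coverage using resets. Theorem 2 shows that realizability and coverage cannot give polynomial time by themselves.

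## Appendix A. On the Problem Formulation

### A.1. Basic facts

Let $\mathcal N_1=\{\rho\}$, and let $\mathcal N_{h+1}$ be the set of distributions $P_h(\cdot|s,a)$. Define

$$
\|\Delta\|_{(h)}=\max_{\nu\in\mathcal N_h}\mathbf E_{s\sim\nu}\max_a|\Delta(s,a)|.
$$

For $\tau\ge0$, we have $\max_a|\Delta|\le\tau+\sum_a(|\Delta|-\tau)_+$. Hence (1) gives

$$
\|\Delta\|_{(h)}\le\tau+C\,\mathbf E_{\mu_h}(|\Delta|-\tau)_+. \tag{7}
$$

Write $\Delta_h=Q_h-Q_h^*$, with $\|\Delta_{H+1}\|_{(H+1)}=0$, and let $\pi_Q$ be greedy. Then

$$
|\mathcal B_hQ_{h+1}-Q_h^*|\le\|\Delta_{h+1}\|_{(h+1)},\qquad J^*-J(\pi_Q)\le2\sum_h\|\Delta_h\|_{(h)}. \tag{8}
$$

The first inequality holds because the maximum is nonexpansive. For the second, $J^*-J(\pi_Q)$ is the expected discounted sum of $\max_aQ_h^*(s_h,a)-Q_h^*(s_h,a_h)$ under $\pi_Q$. Each term is at most $2\max_a|\Delta_h(s_h,a)|$, and the law of $s_h$ is a mixture of members of $\mathcal N_h$.

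We also use standard uniform convergence (Haussler, 1992). Consider products $wF$ of the following form. The factor $w$ is a fixed monotone function, with values in $[0,B]$ and $B\ge1$, of an arbitrary affine function of $\phi$. The factor $F$ ranges over an $O(1)$-bounded family that is $O(1)$-Lipschitz, in the maximum norm, in a parameter from $\Theta^2$. This class has $L_1$ covering numbers $(2B/\zeta)^{O(d)}$ at scale $\zeta$. Consequently,

$$
N=O\big(B^2\zeta^{-2}(d\log(2B/\zeta)+\log(1/\delta'))\big)
$$

samples make all empirical means accurate to within $\zeta$, with probability $1-\delta'$.

### A.2. Proof of Proposition 1

Choose $N$ so that, with probability $2/3$, the empirical mean of

$$
w(s,a)\big(R+\gamma\max_{a'}Q_{h+1}(s',a')-Q_h(s,a)\big)
$$

is within $\zeta$ of its expectation, for all steps, all halfspace indicators $w$, and all parameters in $\Theta$. Select any linear $Q$ for which all these empirical means have absolute value at most $\zeta$. Such a $Q$ exists, since $Q^*$ qualifies.

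Let $\tau=\|\Delta_{h+1}\|_{(h+1)}$ and $w=\mathbf 1[\Delta_h>\tau]$. By (8),

$$
\mathbf E_{\mu_h}(\Delta_h-\tau)_+\le\mathbf E_{\mu_h}\big[w\,(Q_h-\mathcal B_hQ_{h+1})\big]\le2\zeta.
$$

The same bound holds for $-\Delta_h$. Thus (7) gives $\|\Delta_h\|_{(h)}\le\|\Delta_{h+1}\|_{(h+1)}+4C\zeta$. By (8), the greedy policy loses at most $8CH^2\zeta$. Take $\zeta=\varepsilon/(8CH^2)$. ∎

## Appendix B. Proofs of the Lower Bound (Section 3)

Throughout, (3) gives $q\ge1024D^2$. In particular, $\sum_{h\ge2}\beta_h\le1/248$.

### B.1. Proof of Lemma 2.1

A nonzero polynomial in $\mathcal P_{3D}$ has fewer than $3D$ roots. This proves the claims about $t$.

The determinant that defines goodness is a polynomial of degree $D$ in $u$. It is nonzero, because setting $u_{2D-1}=1$ and all other coordinates to zero gives a permutation matrix. By the Schwartz–Zippel lemma, at most a fraction $D/q$ of all $u$ are not good.

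Orthogonality of characters gives $q^{-3D}\sum_u\chi_u(e)=\mathbf 1[e=0]$. Hence $|\psi(e)-\mathbf 1[e=0]|\le D/q$. The lemma follows from this, from $|\psi|\le1$, and from $|t(e)-\mathbf 1[e=0]|\le3D/q$. ∎

### B.2. Proof of Lemma 2.2

By Lemma 2.1 and $t_0\le1/2$, we have $|m_h|\le16D/(\gamma\sqrt q)\le\delta$. This proves the claim about the transitions.

An action $a$ is open at $s$ exactly when its error $e=a-X\cdot K$ satisfies $\chi_v(e)=b_K(s)$. If $b_K(s)=1$, then $e=0$ is allowed and the maximum of $f_K(s,\cdot)$ is $1$. If $b_K(s)=-1$, the maximum is $t_0$. Therefore

$$
\mathbf E_{s\sim U_{K,m}}\max_af_K(s,a)=\frac{1+t_0}2+m\,\frac{1-t_0}2. \tag{9}
$$

Define

$$
c_H=2\beta_H,\qquad c_h=2\beta_h+\gamma\Big(c_{h+1}+\beta_{h+1}\frac{1+t_0}2\Big).
$$

The formula for $Q_H^*$ is (4). If the formula holds at step $h+1$, then (5), (9) and $\beta_{h+1}\sqrt q=\beta_h$ give

$$
\begin{aligned}
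Q_h^*&=\beta_h(2+g_{K_h})+\gamma\Big(c_{h+1}+\beta_{h+1}\frac{1+t_0}2\Big)+\gamma\beta_{h+1}m_h\frac{1-t_0}2\\
&=c_h+\beta_hg_{K_h}+\beta_h(f_{K_h}-g_{K_h})\\
&=c_h+\beta_hf_{K_h}.
\end{aligned}
$$

For realizability, use one constant feature equal to $1/2$, and one feature for each triple $(z,x,c)\in\mathbb F_q\times\mathbb F_q^\ell\times\mathbb F_q$:

$$
\phi_{z,x,c}(s,a)=\frac{o(s,a)}{2q}\,\mathbf 1[X(z)=x,\ a(z)=c].
$$

Then $\|\phi\|_1\le1$, and $\phi$ does not depend on the keys. Give the constant feature the coefficient $2c_h$. Give feature $(z,x,c)$ the coefficient $2\beta_h\mathbf 1[x\cdot K_h(z)=c]$. Since $(X\cdot K_h)(z)=X(z)\cdot K_h(z)$, the resulting linear function is $Q_h^*$. All coefficients lie in $[0,1]$, because $c_h\le3\sum_j\beta_j<1/2$. In $M_0$, the constant feature alone realizes $Q^*$.

Finally, (9) with $m=0$ gives

$$
J^*(M_{\mathbf K})=c_1+\beta_1\frac{1+t_0}2\ge2\sum_h\gamma^{h-1}\beta_h+\frac1{16}=J^*(M_0)+\frac1{16}. \tag{10}
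$$

∎

### B.3. Proof of Lemma 2.3

Write $K_{j,i}$ and $X_{j,k}$ for the coefficients of $K_j$ and $X_j$. The trace pairing is nondegenerate. After a change of basis, we may therefore regard an LPN vector $\alpha$ as uniform in $\mathbb F_q^{\ell\times D}$, with

$$
\langle\alpha,K\rangle=\operatorname{Tr}\sum_{j,i}\alpha_{j,i}K_{j,i}.
$$

Define the linear map $(L_uX)_{j,i}=\sum_{k<2D}u_{i+k}X_{j,k}$ for $0\le i<D$. Expanding the polynomial product gives

$$
\chi_u(X\cdot K)=(-1)^{\langle L_uX,K\rangle}. \tag{11}
$$

We have $(L_vX)_{j,i}=X_{j,D-1-i}$, so $L_vX$ lists the lower $D$ coefficients of each $X_j$. If $u$ is good, these coefficients and $L_uX$ determine the upper $D$ coefficients. Thus $X\mapsto(L_vX,L_uX)$ is a bijection for every good $u$.

Given samples $(\alpha_1,\sigma_1)$ and $(\alpha_2,\sigma_2)$, proceed as follows.

1. Draw $u$ uniformly and keep it private.
2. If $u$ is good, solve $L_vX=\alpha_1$ and $L_uX=\alpha_2$. Otherwise, choose $X$ uniformly subject to $L_vX=\alpha_1$.
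3. Draw an independent sign $\omega_0$ with mean $2m$. Output $s=(X,\omega_0\sigma_1)$.
4. On receiving $a$, output $\sigma=\chi_u(a)\sigma_2$ if $u$ is good and $a$ is open. Otherwise, output a fresh fair sign.

For every $u$, the vector $X$ is uniform. Hence $X$ is independent of $u$.

In the planted case, let $\omega_1,\omega_2$ be the noise signs of the two samples. By (11), $b_K(s)=\omega_0\omega_1$. This sign has mean $m$ and is independent of $(X,u,\omega_2)$. Thus $s\sim U_{K,m}$, and $(u,\omega_2)$ is independent of $(s,a)$. If $u$ is good and $a$ is open, then $\sigma=\omega_2\chi_u(a-X\cdot K)$. Averaging over $(u,\omega_2)$ gives $g_K(s,a)/2$.

In the random case, $\sigma_1$ and $\sigma_2$ are independent fair signs, independent of $(X,u)$. The second claim follows. ∎

### B.4. Proof of Theorem 2

The structural claims follow from Lemma 2.2. Let $n=D\ell\log q$. We may assume $T\le2^n$, since exhaustive search solves $\mathrm{LPN}_n$ in time $2^n\operatorname{poly}(n)$. A batch sample can be generated from a uniform state and a uniform action. It is therefore enough to simulate requests for fresh states and single actions.

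**A test.** Run the learner, and then run its output policy for one step from a fresh initial state. Cut off the computation after a total of $T$ steps, using a default action if necessary. Accept if the observed reward $R_1$ is 1. In $M_0$, the acceptance probability is exactly $2\beta_1=1/4$.

In $M_{\mathbf K}$, every policy satisfies $J(\pi)\le\mathbf E_\pi R_1+3\sum_{h\ge2}\gamma^{h-1}\beta_h$. By (10), a $1/32$-optimal policy therefore has

$$
\mathbf E_\pi R_1\ge\frac14+\frac1{16}-\frac1{32}-\frac1{248}\ge\frac14+\frac1{40}.
$$

By Lemma 2.1, every policy has $\mathbf E_\pi R_1\ge1/4-D/(8q)\ge1/4-2^{-13}$. So the test accepts in $M_{\mathbf K}$ with probability at least $1/4+1/60-2^{-13}$.

**The hybrids.** For $0\le j\le H$, define an environment $E_j$ with independent uniform keys $K_1,\dots,K_j$:

- Rewards have mean $\beta_h(2+g_{K_h})$ at steps $h\le j$, and mean $2\beta_h$ at steps $h>j$.
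- Transitions out of steps $h<j$ follow (5). All other transitions are uniform.

Let $p_j$ be the acceptance probability in $E_j$. Since $E_0=M_0$, we have $p_0=1/4$.

The environment $E_H$ differs from $M_{\mathbf K}$ with random keys only in the last reward. Since $\beta_H=2^{-n}/8$, the two means differ by at most $\beta_H\cdot4D/q\le2^{-n-11}$. The test sees at most $T$ such rewards. A coupling therefore gives

$$
p_H-p_0\ge\frac1{60}-2^{-13}-2^{-11}>\frac1{64}. \tag{12}
$$

**The reduction.** Given an LPN oracle, choose $j$ uniformly from $\{1,\dots,H\}$ and draw $K_1,\dots,K_{j-1}$. The environments $E_j$ and $E_{j-1}$ differ only in the states and rewards of step $j$. Everything else can be generated from the keys just drawn. In particular, the transition out of step $j$ is uniform in both.

Whenever a state at step $j$ is needed, apply Lemma 2.3 with two new samples. Use $m=0$ for a fresh state, and $m=m_{j-1}(s,a)$ for a transition from $(s,a)$. The latter number depends on no key other than $K_{j-1}$.

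If an action is later taken at this state, obtain the sign $\sigma$ from Lemma 2.3. Return the reward $(1+\sigma)/2$ with probability $4\beta_j$, and return zero otherwise. This Bernoulli reward has conditional mean $2\beta_j(1+\mathbf E[\sigma|s,a])$.

The private variables of different calls are independent, and each generated state is acted on at most once. So the simulation has the law of $E_j$ in the planted case, with $K_j$ equal to the LPN key. It has the law of $E_{j-1}$ in the random case. Averaging over $j$, the two acceptance probabilities differ by $(p_H-p_0)/H>1/(64H)$.

A run takes time $T\operatorname{poly}(d,A)$, since $t_0$, $\psi$ and $\phi$ can be computed by enumeration. Sampling the rational probabilities with $O(n)$ random bits each leaves a difference of at least $1/(100H)$.

**Amplification.** Multiplying all labels by $(-1)^{\langle\alpha,k'\rangle}$ for a uniform $k'$ gives a fresh uniform key in the planted case. It leaves the random case unchanged. Thus $O(H^2)$ independent runs estimate the acceptance probability to within $1/(1000H)$, with probability $0.99$. Comparing this with the same estimate on self-generated random labels solves $\mathrm{LPN}_n$.

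For a learner that estimates $J^*$, let the test accept when the estimate exceeds $J^*(M_0)+1/32$. By (10), its acceptance probabilities in $M_{\mathbf K}$ and $M_0$ differ by at least $1/3$. Hence (12) holds again, and the rest of the proof is unchanged. ∎

### B.5. Proof of Corollary 3

Take $\ell=3D$, and let $q$ be the least power of 4 satisfying (3). Then $A\le d$, $H=O(D^2)$ and $n=\Theta(D^2\log D)$. Also $\log|\mathcal S|=2n+1$, and

$$
\log d=\Theta(D\log D)=\Theta(\sqrt{n\log n}).
$$

By Theorem 2, a polynomial-time learner gives $T_{\rm LPN}(n)\le2^{O(\sqrt{n\log n})}$ for these $n$. Consecutive values of $n$ have bounded ratio. Any LPN instance can be padded to the next such value with random coordinates and known random key bits, so the bound holds for all $n$. ∎

## Appendix C. Proofs of the Upper Bound (Section 4)

### C.1. Proof of Theorem 4

We show by backward induction that $\|\Delta_h\|_{(h)}\le\eta_{h-1}$, with failure probability at most $1/(3H)$ per step. Since $\eta_{h-1}\le\varepsilon/(2H)$, the greedy policy is then $\varepsilon$-optimal by (8).

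Fix $h$ and condition on the data of later steps. Write $\eta=\eta_h$, $\Delta=\Delta_h$ and $\|w\|=(\hat{\mathbf E}w^2)^{1/2}$. Put

$$
L=C\sqrt d,\qquad\zeta=\eta/(2L^p).
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal W$, whose dimension is at most $2d^p$. By the minimax theorem, (6) is equivalent to

$$
\min_{\theta\in\Theta,\ \xi\in[-\eta,\eta]^N}\ \|\Pi(Y-\phi\cdot\theta-\xi)\|. \tag{13}
$$

After squaring, this is a convex quadratic program, and it can be solved in polynomial time.

By (8) and the induction hypothesis, $Y=Q^*_h+\xi^*+Z$ with $|\xi^*|\le\eta$. Given the sampled state-action pairs, $\Pi$ is fixed, and the coordinates of $Z$ are independent, centered and of variance at most 3. Thus $\mathbf E\|\Pi Z\|^2\le6d^p/N$. If $N\ge36Hd^p/\zeta^2$, then $\|\Pi Z\|\le\zeta$ except with probability $1/(6H)$.

On this event, the value of (13) is at most $\zeta$. Its solution therefore satisfies $\|\Pi(\Delta+\xi-\xi^*)\|\le2\zeta$, and so

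$$
\hat{\mathbf E}[w\Delta]\le2\eta\,\hat{\mathbf E}|w|+2\zeta\|w\|\qquad\text{for all }w\in\mathcal W. \tag{14}
$$

Taking $w=\Delta$ gives $\|\Delta\|\le2\eta+2\zeta\le3\eta$. By Cauchy–Schwarz and the definition of $G$, we have $|\Delta|\le L\|\Delta\|\le3L\eta$ on $G$.

Next take $w=\mathbf 1_G\Delta^p$, and put $x=(\hat{\mathbf E}[\mathbf 1_G\Delta^{p+1}])^{1/(p+1)}$. Jensen's inequality gives $\hat{\mathbf E}|w|\le x^p$. Hence (14) implies

$$
x^{p+1}\le2\eta x^p+2\zeta(3L\eta)^p=2\eta x^p+\eta(3\eta)^p.
$$

This forces $x\le3\eta$.

Since $\hat{\mathbf E}[\phi^\top\Sigma^+\phi]\le d$, at most a fraction $C^{-2}$ of the samples lie outside $G$. For $\tau=3\eta C^{1/p}$, we obtain

$$
\hat{\mathbf E}(|\Delta|-\tau)_+\le\frac{x^{p+1}}{\tau^p}+\frac{\|\Delta\|}{C}\le\frac{6\eta}C.
$$

By uniform convergence, $N=\operatorname{poly}(d,H,C,1/\eta)$ makes the corresponding expectation under $\mu_h$ at most $7\eta/C$, except with probability $1/(6H)$. Now (7) gives

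$$
\|\Delta_h\|_{(h)}\le3\eta C^{1/p}+7\eta\le\Gamma\eta_h=\eta_{h-1}.
$$

This completes the induction.

The smallest tolerance is $\eta_H=\varepsilon/(2H\cdot10^HC^{H/p})$, which gives the first complexity bound. For the second, let $p$ be the least odd positive integer with $p\ge\sqrt{H\log C/\log(2Cd)}$. ∎

### C.2. Proof of Corollary 5

Write $a=\log A\ge80$ and $b=\log d\ge a$. The assumptions give $H\le\Lambda$ and $b\le\Lambda$. The upper bound therefore follows from Theorem 4.

For the lower bound, take $\gamma=1$ and $\delta=1/2$. Let $\kappa$ be the least even integer with $\kappa\ge\sqrt{ab/H}$. The assumptions imply

$$
12\le2\log a\le\kappa\le\min\{a/8,\ 2\sqrt{ab/H}\}.
$$

Set $q=2^\kappa$, $D=\lfloor a/(3\kappa)\rfloor$ and $\ell=\lfloor b/\kappa\rfloor-3$. Since $32D\le a\le\sqrt q$, condition (3) holds. The hard tasks fit within the prescribed sizes, because

$$
q^{3D}\le A,\qquad q^{\ell+2}+1\le d,\qquad2D\ell+1\le2H/3+1\le H.
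$$

Finally, $D\ge a/(6\kappa)$ and $\ell\ge b/(2\kappa)$, so $n=\kappa D\ell\ge\Lambda/24$. Apply Theorem 2. ∎

## Appendix D. Proofs of the Easy Cases (Section 5)

### D.1. Proof of Proposition 6

Let $\bar\phi=(1,\phi)$, and let $\bar\phi(s,\pi)$ be its mean under the action distribution of $\pi$ at the relevant step. We construct weights $w_h$ forwards. Define

$$
m_1=\mathbf E_\rho\bar\phi(s,\pi),\qquad m_{h+1}=\mathbf E_{\mu_h}\big[w_h(s,a)\,\bar\phi(s',\pi)\big].
$$

Let $\hat m_h$ be their empirical versions, rounded to inverse-polynomial precision. For $\zeta\le1/(5H)$, solve at step $h$

$$
\min_{w\in[0,2C]^N}\ \big\|\hat{\mathbf E}[w\bar\phi]-\hat m_h\big\|_2^2+\frac{\zeta^2}{4C^2}\,\hat{\mathbf E}w^2. \tag{15}
$$

The optimality conditions show that the solution is $\lambda\cdot\bar\phi$ clipped to $[0,2C]$, where $\lambda=4C^2\zeta^{-2}(\hat m_h-\hat{\mathbf E}[w\bar\phi])$. This formula defines $w_h$ on all state-action pairs. Take $N$ polynomially large, so that the empirical means of $w\bar\phi$, $w\bar\phi(s',\pi)$ and $wR$ are within $\zeta$ of their expectations in Euclidean norm, uniformly over such clipped functions. We may also assume $\|\hat m_h-m_h\|_2\le\zeta$.

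Suppose that the first coordinate of $m_h$ is at most 2. The vector $m_h$ is the integral of $\bar\phi$ against a nonnegative measure of that total mass. By (1), this measure has a density $w^\circ\le2C$ with respect to $\mu_h$. The density does not depend on the data of step $h$. Hence $\|\hat{\mathbf E}[w^\circ\bar\phi]-m_h\|_2\le\zeta$ with high probability.

The value of (15) is then at most $5\zeta^2$, so

$$
\big\|\mathbf E_{\mu_h}[w_h\bar\phi]-m_h\big\|_2\le5\zeta. \tag{16}
$$

In particular, the first coordinate of $m_h$ starts at 1 and increases by at most $5\zeta$ per step. This justifies the supposition by induction.

Put $\bar\theta_h=(0,\theta_h)$ and $\bar\theta_{H+1}=0$. The Bellman equation of $\pi$ gives

$$
\mathbf E_{\mu_h}[w_h\bar\phi]\cdot\bar\theta_h=\mathbf E_{\mu_h}[w_hR]+\gamma\,m_{h+1}\cdot\bar\theta_{h+1}.
$$

Also $J(\pi)=m_1\cdot\bar\theta_1$. Telescoping with (16) shows that $\sum_h\gamma^{h-1}\hat{\mathbf E}[w_hR]$ is within $(5\sqrt d+1)H\zeta$ of $J(\pi)$. Choose $\zeta$ accordingly. ∎

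### D.2. Proof of Proposition 7

At each step, draw $N$ pairs from $\mu_h$, and draw $N'$ outcomes at each pair. Let $\hat{\mathcal B}_h$ be the resulting empirical Bellman operator. Over linear $Q$ with parameters in $\Theta$, solve

$$
\min\ \sum_h\hat{\mathbf E}Q_h\quad\text{subject to}\quad Q_h\ge\hat{\mathcal B}_hQ_{h+1}-\zeta\ \text{ at all sampled pairs}.
$$

Introducing one variable for each sampled maximum makes this a linear program.

Choose $N$ and $N'$ polynomially large. Then, with probability $2/3$, the quantities $\hat{\mathcal B}_hQ_{h+1}$ at the sampled pairs, $\hat{\mathbf E}\Delta_h$ and $\hat{\mathbf E}(\mathcal B_hQ_{h+1}-Q_h)_+$ are all accurate to within $\zeta$, uniformly in $Q$. On this event $Q^*$ is feasible, and the solution satisfies

$$
\sum_h\mathbf E_{\mu_h}\Delta_h\le H\zeta,\qquad\mathbf E_{\mu_h}(\mathcal B_hQ_{h+1}-Q_h)_+\le3\zeta.
$$

Let $u_h=\|(-\Delta_h)_+\|_{(h)}$, with $u_{H+1}=0$. Monotonicity of the maximum gives

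$$
(-\Delta_h)_+\le u_{h+1}+(\mathcal B_hQ_{h+1}-Q_h)_+.
$$

By (7), $u_h\le u_{h+1}+3C\zeta$. It follows that $\mathbf E_{\mu_h}(-\Delta_h)_+\le3CH\zeta$.

Since $|\Delta|=\Delta+2(-\Delta)_+$, we obtain $\sum_h\mathbf E_{\mu_h}|\Delta_h|\le7CH^2\zeta$. By (7) and (8), the greedy policy loses at most $14C^2H^2\zeta$. Take $\zeta=\varepsilon/(14C^2H^2)$. ∎
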